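# Stopping Time of the Steepest Descent Method with Random Step Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract** On a strictly convex quadratic function with condition number $\kappa$, steepest descent with independent arcsine-distributed inverse step lengths almost surely attains the asymptotic rate of the Chebyshev method. We determine how many steps it takes, in exact arithmetic, before the residual first falls below a tolerance $\varepsilon$. For fixed $\varepsilon$, the worst expected number of steps is $\kappa^{3/4+o(1)}$ for matrices of order two and $\kappa^{5/6+o(1)}$ for matrices of order three. For every fixed order, the exponent is determined by the probability that a Brownian motion avoids an orthant. With $O(\ln\ln\kappa)$ eigenvalues, the number of steps is already of order $\kappa$. We also treat independent steps with any other common distribution on the spectral interval. If at most a fraction $\eta\le 1/2$ of the optimal rate may be lost, the best worst-case expected number of steps, at fixed $\varepsilon$ and unrestricted dimension, is of order $\sqrt\kappa\min(1/\eta,\sqrt\kappa)$. The dependence on $\varepsilon$ is found up to the order of the second term.

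**Keywords** Gradient methods · Random step lengths · Stopping time · Lower bounds · Brownian motion in cones

**Mathematics Subject Classification** 65F10 · 65C05 · 60G50 · 90C25

## 1 Introduction

We consider a system $\mathsf{Ax}=\mathsf b$, where $\|\mathsf b\|=1$ and the symmetric matrix $\mathsf A$ has its spectrum in $[\lambda,\Lambda]$, $\lambda>0$. Such a pair $(\mathsf A,\mathsf b)$ will be called a *problem*. Steepest descent started at zero, with step lengths $1/l_1,1/l_2,\dots$, produces the residuals

$$\mathsf r_n=\prod_{j=1}^n\Big(\mathsf I-\frac{\mathsf A}{l_j}\Big)\mathsf b .$$

Denote

$$\kappa=\frac\Lambda\lambda,\qquad \zeta=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad L=\ln\frac1\varepsilon .$$

When the $l_j$ are the roots of a Chebyshev polynomial [12], about $L/\zeta\approx\frac12\sqrt\kappa\,L$ steps give $\|\mathsf r_n\|<\varepsilon$. Stable orderings of these roots are studied in [1]. Pronzato and Zhigljavsky [10] obtained the same asymptotic rate from sequences distributed according to the arcsine density

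$$\frac1{\pi\sqrt{(\Lambda-l)(l-\lambda)}} .\tag{1.1}$$

Kalousek [8] took the $l_j$ independent and identically distributed. He proved that (1.1) gives the logarithmic rate $\zeta$ almost surely, and that every other distribution on $[\lambda,\Lambda]$ has a smaller worst-case rate. Altschuler and Parrilo [2] extended the result to separable convex functions and discussed the variability of individual runs.

These are limits for $n\to\infty$ at fixed $\kappa$, and they do not give a number of steps. A large residual at a prescribed time does not give one either. As stressed in [8, Sect. 4], the computation ends at the *first* small residual, so it may profit from fluctuations. In [8, Sect. 7] it is further suggested that a small sacrifice of the asymptotic rate could substantially improve the behavior in finite time. This leaves three questions:

1. How many steps does the process with the density (1.1) take before it stops?
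2. How far can this number be reduced if a given fraction of the rate is sacrificed?
3. How do the answers depend on the number of eigenvalues?

We answer them for independent, identically distributed $l_j\in[\lambda,\Lambda]$ in exact arithmetic. To our knowledge they have not been answered before. The recent lower bounds for step length schedules [7, 9, 11] concern general smooth convex functions and require non-quadratic examples.

In Sect. 2 we show that a distribution with a nearly optimal rate must have large fluctuations relative to its drift. In Sect. 3 we deduce that a distribution losing at most a fraction $\eta\le1/2$ of the rate needs order $\sqrt\kappa H$ steps, where $H=\min(1/\eta,\sqrt\kappa)$ is large, on a problem of order $O(\ln\ln H)$. For the density (1.1) this means order $\kappa$, and the one-dimensional Poisson problem is an example.

Section 4 constructs distributions matching this bound and determines the order of the unavoidable excess over $L/\zeta$. In particular, the density (1.1) has the worst-case expected complexity $O(\sqrt\kappa L)$ only when $L$ is at least of order $\sqrt\kappa$. In Sect. 5 we find the exact exponent for every fixed number of eigenvalues and fixed $\varepsilon$. It depends on the covariance calculated in [8, Appendix 5]. Technical proofs are placed in appendices.

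## 2 Distributions with a Nearly Optimal Rate of Convergence

Throughout, $0<\varepsilon\le1/e$, $0\le\eta\le1/2$, and $\kappa$ exceeds a sufficiently large absolute constant. The letters $c,C$ denote positive constants, absolute unless stated otherwise, which may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$.

We scale the problem so that $\Lambda=1$ and $\lambda=z^2$, where $z=\kappa^{-1/2}$. Then $\zeta=2\operatorname{artanh}z\asymp z$. Eigenvalues are written as $s^2$ and inverse step lengths as $t^2$, with $s,t\in[z,1]$. In these variables, Algorithm 1 of [8] reads as follows.

**Algorithm 1** Let $\phi$ be a probability distribution on $[z,1]$.

1. Set $\mathsf x_0=0$ and $\mathsf r_0=\mathsf b$.
2. For $j=1,2,\dots$, draw $t_j$ from $\phi$ independently and set $\mathsf x_j=\mathsf x_{j-1}+t_j^{-2}\mathsf r_{j-1}$, $\mathsf r_j=\mathsf b-\mathsf{Ax}_j$.
3. Stop at the time $\tau=\min\{n:\|\mathsf r_n\|<\varepsilon\}$.

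In [8], both $\lambda$ and $\Lambda$ are eigenvalues. This can always be arranged by adding eigenvectors orthogonal to $\mathsf b$.

Denote

$$\rho_s(t)=\ln\Big|1-\frac{s^2}{t^2}\Big|,\quad U(s)=\int\rho_s\,\mathrm d\phi,\quad X_s(n)=\sum_{j=1}^n\rho_s(t_j),\quad Z_s(n)=X_s(n)-nU(s).$$

The function $\rho_s$ is bounded from above, so $U(s)\in[-\infty,\infty)$. We use $Z_s$ only when $U(s)$ is finite. If $\beta_s$ is the norm of the projection of $\mathsf b$ onto the eigenspace of $s^2$, then

$$\|\mathsf r_n\|^2=\sum_s\beta_s^2e^{2X_s(n)},\qquad\sum_s\beta_s^2=1 .\tag{2.1}$$

The worst-case almost sure rate of Algorithm 1 is $-\sup_sU(s)\le\zeta$ [8, Theorems 1 and 4].

**Definition 1** Let $\Phi(\eta)$ be the set of distributions for which $U(s)\le-(1-\eta)\zeta$ on $[z,1]$. Put $H=\min(1/\eta,\sqrt\kappa)$, with $1/0=\infty$.

Let $\phi_a$ be the distribution with the density

$$f_a(t)=\frac{2t}{\pi\sqrt{(t^2-a^2)(1-t^2)}},\qquad a<t<1 .$$

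Its function $U$ equals $-2\operatorname{artanh}a$ on $[a,1]$ [8, (3.14), (3.15)]. The distribution $\phi_z$ corresponds to (1.1), and $\Phi(0)=\{\phi_z\}$ by [8, Theorem 4].

We associate with $s$ the angle $\xi\in[0,\pi]$ defined by $s^2=z^2+(1-z^2)\sin^2(\xi/2)$. Thus $s\asymp z+\xi$.

**Lemma 1** *For $\phi=\phi_z$, $p\in\{2,4\}$ and $s,s'\in[z,1]$ with the angles $\xi,\xi'$,*

$$E|\rho_s-\rho_{s'}|^p\le C|\xi-\xi'|,\qquad E|\rho_s|^p\le Cs,\tag{2.2}$$

$$\operatorname{cov}(\rho_s,\rho_{s'})=\pi\min(\xi,\xi')+O\big(\sqrt{z\max(s,s')}\big).\tag{2.3}$$

The next lemma requires no regularity of $\phi$. In particular, atoms are allowed.

**Lemma 2** *Let $\phi\in\Phi(\eta)$. Then*

$$\phi\{t\le u\}\le Cu\qquad\text{for all }u>0 .\tag{2.4}$$

*There is an absolute constant $C_0$ such that, for every $\sigma\in[C_0z,1]$, some $s\in[\sigma/2,\sigma]$ satisfies*

$$-U(s)\le\zeta+C\eta\sigma,\tag{2.5}$$

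$$\operatorname{var}\rho_s\ge c\sigma,\qquad E(\rho_s^2+\rho_s^4)\le C\sigma,\tag{2.6}$$

$$\int_{t\notin(\sigma/R,\,\sigma R]}\rho_s^2\,\mathrm d\phi\le C\sigma R^{-1/2}\qquad\text{for all }R\ge4 .\tag{2.7}$$

*For $\phi=\phi_z$, every $s\in[\sigma/2,\sigma]$ has these properties.*

Both lemmas are proved in Appendix 1. A point with the properties (2.5)–(2.7) will be called *regular at the scale $\sigma$*.

We need two more elementary facts. First, the sequence $e^{X_z(n)}$ is non-increasing and is at least $1-\sum_{j\le n}z^2/t_j^2$. Summing (2.4) over dyadic intervals gives $E(z^2/t^2)\le Cz$. By Markov's inequality,

$$\Pr\big(e^{X_z(n)}\le3/4\big)\le Cnz .\tag{2.8}$$

The same holds for an independent random number of steps with mean $n$. Thus the smallest eigenvalue prevents termination during the first $c\sqrt\kappa$ steps, with high probability, if it carries enough of $\mathsf b$.

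Second, suppose that $EY=0$, $EY^2\ge cv$ and $EY^4\le Cv^2$. Hölder's inequality gives $EY^+=\frac12E|Y|\ge c\sqrt v$. The Paley–Zygmund inequality then gives

$$\Pr(Y\ge2a_0\sqrt v)\ge2p_0,\tag{2.9}$$

where $a_0,p_0>0$ depend only on the constants in the assumptions.

## 3 Problems on Which the Process Stalls

Eigenvalues of very different sizes respond mainly to different ranges of step lengths. Their residual components are therefore nearly independent and are seldom all small at once. The following theorem makes this precise.

**Theorem 1** *For every $\delta\in(0,1)$ there is $H_0(\delta)$ with the following property. If $\phi\in\Phi(\eta)$ and $H\ge H_0(\delta)$, then some problem of order at most $C\ln\ln H$ satisfies*

$$\Pr\big(\tau>\delta\sqrt\kappa\,H\big)\ge1-C\delta^c .$$

*Proof* Let $Q$ and $C_1$ be large absolute constants, to be fixed below. Put $k=\lceil C_1\ln\ln H\rceil$ and

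$$\sigma_j=zHQ^{-2j},\qquad B_j=(\sigma_j/Q,\ \sigma_jQ],\qquad j\in\mathbb Z .\tag{3.1}$$

The intervals $B_j$ partition $(0,\infty)$. For large $H$ and $0\le i<k$ we have $z\sqrt H\le\sigma_i\le1$. Choose $s_i$ regular at the scale $\sigma_i$. Since $\eta\sigma_i\le z$,

$$|U(s_i)|\le Cz .\tag{3.2}$$

We prove the assertion for every problem satisfying

$$\beta_z\ge2/3,\qquad\beta_{s_i}\ge H^{-3}\quad(0\le i<k).\tag{3.3}$$

Such a problem of order $k+1$ is obtained with $\beta_z^2=1/2$ and $\beta_{s_i}^2=1/(2k)$.

*Separation of the scales.* Perform the steps at the jump times of an independent Poisson process of unit intensity. At the time $u$,

$$X_{s_i}=uU(s_i)+\sum_jY_{ij}(u),$$

where $Y_{ij}(u)$ is the centered sum of $\rho_{s_i}(t)$ over the steps with $t\in B_j$. The families $(Y_{ij})_i$ are independent for different $j$, and only finitely many are nonzero. Each $Y_{ij}$ is a martingale with independent increments. Its second and fourth cumulants are $u\int_{B_j}\rho_{s_i}^2\,\mathrm d\phi$ and $u\int_{B_j}\rho_{s_i}^4\,\mathrm d\phi$.

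By (2.6) and (2.7), for all sufficiently large $Q$ and $u\sigma_i\ge1$,

$$EY_{ii}(u)^2\asymp u\sigma_i,\qquad EY_{ii}(u)^4\le C(u\sigma_i)^2,\qquad EY_{ij}(u)^2\le Cu\sigma_iQ^{-|i-j|/2}.\tag{3.4}$$

The constants do not depend on $Q$.

*One time window.* Consider a window $[m,(1+\gamma)m]$, where $m\ge\delta/(2z)$ and $0<\gamma<1$. Then $m\sigma_i\ge\delta\sqrt H/2\ge1$. Let $\mathcal G_i$ be the event that $Y_{ii}\ge a_0\sqrt{m\sigma_i}$ throughout the window. Apply (2.9) at the time $m$ and Doob's inequality to the subsequent increment. For a small absolute constant $\gamma$, this gives $\Pr(\mathcal G_i)\ge p_0$. The numbers $a_0,p_0,\gamma$ do not depend on $Q$.

Let $I$ be the set of indices $0\le i<k$ with $\sigma_i\ge C_2mz^2$. By (3.2), we can fix $C_2$ so that

$$2m|U(s_i)|\le\tfrac14a_0\sqrt{m\sigma_i}\qquad(i\in I).$$

Call a pair $(i,j)$ with $i\in I$, $j\ne i$, *bad* if

$$\sup_{u\le2m}|Y_{ij}(u)|>\tfrac14a_02^{-|i-j|}\sqrt{m\sigma_i}.$$

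By Doob's inequality and (3.4), its probability of being bad is at most $q^{|i-j|}$, where $q=CQ^{-1/2}$.

Suppose that $\mathcal G_i$ occurs for some $i\in I$ and no pair $(i,j)$ is bad. Then throughout the window

$$X_{s_i}\ge\tfrac14a_0\sqrt{m\sigma_i}>3\ln H$$

for $H\ge H_0(\delta)$, and the residual norm exceeds one.

Let $N_j$ be the number of bad pairs with the second index $j$. Let $J_j$ be the indicator of $\mathcal G_j$ for $j\in I$, and zero otherwise. The residual norm can be below $\varepsilon$ in the window only if $\sum_jN_j\ge\sum_jJ_j$.

The pairs $(N_j,J_j)$ are independent. If the most distant bad pair $(i,j)$ has $|i-j|=r$, then $N_j\le2r$. Consequently,

$$E\,2^{N_j-J_j}\le E\,2^{-J_j}+E(2^{N_j}-1)\le1-\frac{p_0}2\mathbf 1_{j\in I}+\sum_{i\in I,\,i\ne j}(4q)^{|i-j|}.$$

Fix $Q$ so large that $2\sum_{r\ge1}(4q)^r\le p_0/4$. Markov's inequality gives

$$\Pr(\text{the residual norm is below $\varepsilon$ somewhere in the window})\le\prod_jE\,2^{N_j-J_j}\le e^{-p_0|I|/4}.\tag{3.5}$$

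*Summation over the windows.* Put $u_0=\delta/z$ and $u_1=2\delta H/z$. Cover $[u_0,u_1]$ by the windows with $m=u_1(1+\gamma)^{-r}$, $r=1,2,\dots$, ending at the first $m\le u_0$. There are at most $C\ln H$ of them.

In the $r$th window, an index $0\le i<k$ belongs to $I$ exactly when $Q^{2i}\le(1+\gamma)^r/(2C_2\delta)$. Hence

$$|I|\ge\min\{k,\ cr+c\ln(1/\delta)-C\}.$$

The sum of the bounds (3.5) is therefore at most $Ce^{-p_0k/4}\ln H+C\delta^c$. With $C_1=8/p_0$, the first term is below $\delta$ for large $H$.

On $[0,u_0]$, the residual norm exceeds $1/2$ except with probability $C\delta$, by (2.8) and (3.3). Finally, at least $u_1/2=\delta\sqrt\kappa H$ steps are made by the time $u_1$, except with probability $4/u_1\le\delta$. □

For the arcsine distribution, no specially constructed matrix is needed.

**Corollary 1** *Let $\mathsf A=\operatorname{tridiag}(-1,2,-1)$ have the order $M$, and let $\mathsf b=M^{-1/2}(1,\dots,1)^T$. Use the density (1.1) with the extreme eigenvalues of $\mathsf A$. For every $\delta\in(0,1)$ and all sufficiently large $M$,*

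$$\Pr(\tau>\delta\kappa)\ge1-C\delta^c .$$

*Proof* Put $\omega=\pi/(2M+2)$. The eigenvalues are $4\sin^2j\omega$, $1\le j\le M$, so $H=\sqrt\kappa\asymp M$. For odd $j$, the component of $\mathsf b$ is $\sqrt{2/(M(M+1))}\,\cot j\omega\ge cM^{-2}$. For $j=1$ it tends to $2\sqrt2/\pi>2/3$.

The values $s$ with odd $j$ have gaps $O(z)$, so they meet each interval $[\sigma_i/2,\sigma_i]$. They are regular by the last assertion of Lemma 2. Thus (3.3) holds. □

## 4 Optimal Expected Number of Steps

To match Theorem 1, we mix $\phi_z$ with the arcsine distributions of shorter intervals. For $w\ge z$ put

$$\phi_{\eta,w}=\phi_z+\eta\int_w^{1/2}(\phi_a-\phi_z)\,q_w(a)\,\mathrm da,\qquad q_w(a)=\tfrac14w^{1/4}a^{-5/4}.\tag{4.1}$$

The integral is omitted if $w\ge1/2$. Since $\int_w^\infty q_w=1$, this is a probability distribution.

**Lemma 3** *The distribution $\phi_{\eta,w}$ belongs to $\Phi(\eta)$. Its density $f$ and its function $U$ satisfy*

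$$(1-\eta)f_z\le f\le(1+2\eta)f_z,\tag{4.2}$$

$$U(s)\le-(1-\eta)\zeta-c\eta w(s/w)^{3/4}\qquad\text{for }4w\le s\le1.\tag{4.3}$$

*Proof* The mean of $\rho_s$ under $\phi_a$ is at most $-2a$ for $s\ge a$. For $s<a$ it is negative, because $t>s$. Hence

$$U(s)\le-(1-\eta)\zeta-\eta\int_{w\le a\le\min(s,1/2)}2a\,q_w(a)\,\mathrm da .$$

This gives both the membership in $\Phi(\eta)$ and (4.3).

Next, split the following integral at $a=t/2$ and use $q_w(a)\le1/(4a)$ on the upper part:

$$\int_{w\le a<t}\frac{t\,q_w(a)}{\sqrt{t^2-a^2}}\,\mathrm da\le\frac2{\sqrt3}+\frac\pi4<2 .$$

Since $f_z(t)\ge2/(\pi\sqrt{1-t^2})$, (4.2) follows. □

By (4.2), the bounds (2.2) also hold for $\phi_{\eta,w}$. For a given $n$, let $\mathcal S_n$ be the set of points $s$ whose angles are multiples of $\pi2^{-J}$, where $4n\le2^J<8n$.

**Lemma 4** *Let $\phi=\phi_{\eta,w}$ and $n\zeta\ge1$. For every problem, $\|\mathsf r_n\|\le2\max_{s\in\mathcal S_n}e^{X_s(n)}$. For $\sigma\ge z$,*

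$$E\max_{s\in\mathcal S_n,\ s\le\sigma}|Z_s(n)|^4\le C(n\sigma)^2 .\tag{4.4}$$

*Proof* The product $\prod_{j\le n}(1-s^2/t_j^2)$ is a trigonometric polynomial of degree $n$ in $\xi$. Every angle is within $\pi/(8n)$ of the grid. Bernstein's inequality for the derivative gives the first assertion.

A sum of $n$ independent copies of a centered variable $Y$ has the fourth moment at most $nEY^4+3(nEY^2)^2$. By (2.2), $Z_z(n)$ therefore has the $L^4$ norm at most $C\sqrt{nz}$. Likewise, the increment of $Z_s(n)$ between grid angles at a distance $h$ has the $L^4$ norm at most $C\sqrt{nh}$.

By binary expansion, a grid angle $\xi\le C\sigma$ is reached from zero with at most one move of each length $h=\pi2^{-i}\le C\sigma$. For each $h$ there are at most $C\sigma/h$ possible moves. The $L^4$ norm of the maximum is thus at most

$$C\sqrt{nz}+C\sum_h(\sigma/h)^{1/4}\sqrt{nh}\le C\sqrt{n\sigma}.\qquad\square$$

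Define

$$\mathcal T(\eta)=\inf_{\phi\in\Phi(\eta)}\ \sup_{(\mathsf A,\mathsf b)}E\tau ,$$

where the order of $\mathsf A$ is unrestricted. The distribution may depend on $\kappa$, $\eta$ and $\varepsilon$. The problem may depend on the distribution, but not on the drawn steps.

**Theorem 2** *For sufficiently large $\kappa$, all $\eta\in[0,1/2]$ and all $L\ge1$,*

$$\frac{L+cD-C}\zeta\le\mathcal T(\eta)\le\frac{L+CD}\zeta,\qquad D=\sqrt L+\min\Big\{\frac1\eta,\ \sqrt\kappa+\kappa^{1/4}\sqrt L\Big\}.$$

*In particular, $\mathcal T(\eta)\asymp\sqrt\kappa\,(L+H)$.*

*Proof* Put $D_0=1/z+\sqrt{L/z}$ and $D_1=\min(1/\eta,D_0)$.

*Upper bound.* First take $\phi=\phi_z$ and $v=n\zeta-L-\ln2$. If $v\ge D_0$, then $n\le C(L+v)/z\le CvD_0$. Lemma 4 gives

$$\Pr(\tau>n)\le Cn^2/v^4\le C(D_0/v)^2 .$$

Summing over $n$, we obtain $\zeta E\tau\le L+CD_0$.

It remains to prove $\zeta\mathcal T(\eta)\le L+C/\eta$ for $0<\eta\le L^{-1/2}$. Larger values of $\eta$ are then covered by the monotonicity of $\mathcal T$. Take

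$$\phi=\phi_{\eta,w},\qquad w=\frac{2z}{\eta^2L+\eta}\ge z,\qquad v=(1-\eta)n\zeta-L-\ln2 .$$

For $v\ge1/\eta$ we have $\eta^2nw\asymp(L+v)/(L+1/\eta)$, and hence

$$c\le\eta^2nw\le C\eta v .$$

If $\tau>n$, then $X_s(n)\ge-L-\ln2$ for some $s\in\mathcal S_n$. Divide $\mathcal S_n$ into the part $s\le4w$ and the parts $2^jw<s\le2^{j+1}w$, $j\ge2$. By (4.3) and (4.4),

$$\Pr(\tau>n)\le\frac{C(nw)^2}{v^4}+\sum_{j\ge2}\frac{C(2^jnw)^2}{(v+c\eta nw2^{3j/4})^4}.$$

The first term is at most $C(\eta v)^{-2}$. Since $(v+y)^4\ge v^{5/4}y^{11/4}$, the $j$th term of the sum is at most

$$C\,2^{-j/16}(\eta^2nw)^{-3/4}(\eta v)^{-5/4}.$$

Thus $\Pr(\tau>n)\le C(\eta v)^{-5/4}$. Summation over $n$ gives

$$\zeta E\tau\le\frac{L+C/\eta}{1-\eta}\le L+\frac C\eta ,$$

where we used $\eta L\le1/\eta$.

*Lower bound.* Fix $\phi\in\Phi(\eta)$. Since $D$ is non-increasing in $\eta$, we may assume that $\sup U=-(1-\eta)\zeta$.

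Consider the problem with a single eigenvalue $s^2$, where $U(s)$ is finite. If $E\tau<\infty$, Wald's identity gives $U(s)E\tau=EX_s(\tau)\le-L$. Therefore

$$\zeta\sup_{(\mathsf A,\mathsf b)}E\tau\ge\frac L{1-\eta}\ge L+\eta L .\tag{4.5}$$

Let $c_2\in(0,1)$ be a small absolute constant, fixed below, and put $c_0=\sqrt{c_2/C_0}\le1$. If $\eta\ge c_0/\sqrt L$, then $D\le C\sqrt L$ and (4.5) suffices. From now on, $\eta<c_0/\sqrt L$, so that $D\le2D_1$.

Theorem 1, with one fixed small $\delta$, gives $\zeta\sup E\tau\ge c_1H$ for $H\ge H_0$. Put $\delta_0=\min(1,c_1/2,1/H_0)$. If $L\le\delta_0H$, then $H\ge H_0$, $D_1\le2H$ and $c_1H\ge L+c_1H/2$. This proves the bound in that case.

It remains to treat $L>\delta_0H$. Put

$$\sigma=\min\Big(1,\frac{c_2z}{\eta^2L}\Big)\ge C_0z,\qquad\Delta=\sqrt{L\sigma/z}=\min\Big(\sqrt{L/z},\ \frac{\sqrt{c_2}}\eta\Big).$$

We claim that $cD_1\le\Delta\le CL$. If $H=1/z$, this follows from $D_0\asymp\sqrt{L/z}\le CL$. If $H=1/\eta$, then $\sqrt{L/z}\ge\sqrt{\delta_0}/\eta$, and so $\Delta\asymp1/\eta\le CL$.

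Let $n_0=\lfloor(L-1/2)/\zeta\rfloor$. We use the direct sum of two problems, each carrying half of $\|\mathsf b\|^2$.

For the first, take the Gaussian quadrature with $n_0+1$ nodes for the probability measure $\omega_0$ defined in Appendix 1. Use its nodes as eigenvalues and its weights as squared components. Let $P_n(x)=\prod_{j\le n}(1-x/t_j^2)$. For $n\le n_0$, exactness of the quadrature, Jensen's inequality and (A.1) give

$$\|\mathsf r_n\|^2\ge\tfrac12\int P_n^2\,\mathrm d\omega_0\ge\tfrac12e^{-2n\zeta}>\varepsilon^2 .$$

Hence $\tau>n_0$ always.

The second problem has one eigenvalue $s^2$, with $s$ regular at the scale $\sigma$. We have $n_0\sigma\asymp\Delta^2\ge1$. By (2.6) and (2.9), $Z_s(n_0)\ge2a_0\Delta$ with probability at least $2p_0$. Here $a_0,p_0$ do not depend on $c_2$.

Put $n_1=n_0+\lfloor\gamma\Delta/\zeta\rfloor$. Since $\Delta\le CL$, we have $n_1-n_0\le C\gamma n_0$. Take $\gamma\le a_0/2$ sufficiently small. Then $n_1\le2n_0$, and Kolmogorov's inequality shows that, with probability at least $p_0$, we have $Z_s(n)\ge a_0\Delta$ for all $n\in[n_0,n_1]$. On this event, (2.5) gives

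$$X_s(n)\ge a_0\Delta-(L-\tfrac12)-\gamma\Delta-C'\eta\Delta^2\qquad(n_0\le n\le n_1),$$

with $C'$ independent of $c_2$ and $\gamma$. Since $\eta\Delta\le\sqrt{c_2}$, we can fix $c_2$, before $\gamma$, so that the last term is at most $a_0\Delta/2$ in absolute value. Then $X_s(n)\ge-L+1/2$, and therefore $\tau>n_1$. Consequently,

$$\zeta E\tau\ge\zeta n_0+p_0\zeta(n_1-n_0)\ge L+c\Delta-C .$$

The last assertion of the theorem follows from $H\le D\le C(L+H)$ and (4.5). □

For the arcsine distribution and large $\kappa$, the theorem says that

$$\sup_{(\mathsf A,\mathsf b)}E\tau-\frac L\zeta\asymp\kappa+\kappa^{3/4}\sqrt L .$$

A distribution outside $\Phi(1/2)$ needs at least $2L/\zeta$ steps in the worst case, by the argument for (4.5). Thus, for large $L$, the smallest excess over $L/\zeta$ among *all* distributions on the spectral interval is of order $\sqrt{\kappa L}$.

## 5 Problems with a Fixed Number of Eigenvalues

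Let $K_k=\{x\in\mathbb R^k:\max_ix_i>0\}$ be the complement of the closed negative orthant, and let $B$ be a standard Brownian motion in $\mathbb R^k$. The Lipschitz cone $K_k$ carries a positive homogeneous harmonic function vanishing on its boundary. Denote its degree by $2\theta_k>0$. By [3, 4], for every $x\in K_k$ there is $c(x)>0$ such that

$$\Pr\big(x+B(u)\in K_k\text{ for all }u\le T\big)\sim c(x)\,T^{-\theta_k}\qquad(T\to\infty).\tag{5.1}$$

The half-line gives $\theta_1=1/2$, and the wedge of angle $3\pi/2$ gives $\theta_2=1/3$. By (5.1), the sequence $\theta_k$ is non-increasing.

It also tends to zero. One coordinate of $B$ is positive throughout $[m,2m]$ with probability $1/4$. Increasing events are positively correlated by Harris' inequality. Multiplying over dyadic time intervals gives $\theta_k\le-\log_2(1-(3/4)^k)$.

The analogue of (5.1) for a fixed random walk is known [5]. Our increments depend on $\kappa$ and on the spectrum, so we need a less precise but uniform statement.

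**Lemma 5** *For $k\ge1$ and $0<\alpha<\theta_k$ there are $\delta,C>0$ with the following property. Let $S$ be a random walk in $\mathbb R^k$ started at zero. Suppose that its increments have the mean $\mu$ and a covariance matrix $\Sigma$ with unit diagonal, and that their coordinates have the fourth central moments at most $\delta m$. Let $n\ge m$ be integers.*

1. *Suppose that $\|\Sigma-\mathsf I\|\le\delta$ and $\|\mu\|\sqrt n\le\delta$. Let $\mathcal E$ be an event of probability at least $1-\delta$ such that $(\mathcal E,S(m))$ is independent of the later increments. Then*

$$\Pr\big(\mathcal E,\text{ and }\max_iS_i(j)>\tfrac12\sqrt m\text{ for all }m\le j\le n\big)\ge C^{-1}(n/m)^{-\theta_k-\alpha}.$$

2. *Suppose that $\mu=0$ and $\|\Sigma-\Gamma\Gamma^T\|\le\delta$, where $\Gamma$ is a $k\times k$ matrix with nonnegative entries and rows of unit Euclidean norm. Then*

$$\Pr\big(\max_iS_i(j)\ge-\sqrt m\text{ for all }m\le j\le n\big)\le C(n/m)^{-\theta_k+\alpha}.$$

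The proof is in Appendix 2. Define $\mathcal T_k(\eta)$ in the same way as $\mathcal T(\eta)$, but allow only problems in which $\mathsf b$ has nonzero components for at most $k$ eigenvalues other than $\lambda$.

**Theorem 3** *Fix $k\ge1$ and $\varepsilon\in(0,1/e]$. As $H=\min(1/\eta,\sqrt\kappa)\to\infty$,*

$$\mathcal T_k(\eta)=\sqrt\kappa\;H^{1-\theta_k+o(1)} .$$

*For the density (1.1), the supremum of $E\tau$ over problems of order $k+1$ with the extreme eigenvalues $\lambda,\Lambda$ is $\kappa^{1-\theta_k/2+o(1)}$. This is $\kappa^{3/4+o(1)}$ for order two and $\kappa^{5/6+o(1)}$ for order three.*

*Proof* Fix a small $\alpha>0$ and take $\delta$ from Lemma 5. Constants may now depend on $k,\varepsilon,\alpha$.

*Lower bound.* Let $\phi\in\Phi(\eta)$. Choose regular points $s_0,\dots,s_{k-1}$ at the scales (3.1), with a new constant $Q$. Take $\beta_z^2=1/2$ and $\beta_{s_i}^2=1/(2k)$.

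For $i\ne j$, split $E\rho_{s_i}\rho_{s_j}$ according to whether $t\in B_i$. On each part, (2.7) applies to one of the two factors. The Cauchy–Schwarz inequality and (3.2) give

$$|\operatorname{cov}(\rho_{s_i},\rho_{s_j})|\le CQ^{-1/4}\sqrt{\sigma_i\sigma_j}+Cz^2 .$$

Put $S_i=X_{s_i}/\sqrt{\operatorname{var}\rho_{s_i}}$. By (2.6), $\|\Sigma-\mathsf I\|\le\delta$ if $Q$ is fixed sufficiently large and $H$ is then large.

Let $m=\lfloor\gamma/z\rfloor$ and $n=\lfloor\gamma H/z\rfloor$. By (3.2), $\|\mu\|\sqrt n\le CQ^k\sqrt\gamma$. By (2.8), the event $\mathcal E=\{e^{X_z(m)}>3/4\}$ has probability at least $1-C\gamma$. Fix $\gamma$ so that both requirements of Lemma 5 hold. The fourth central moments are at most $C/\sigma_{k-1}\le\delta m$, because $m\sigma_{k-1}\asymp H$.

On the event in part 1 of Lemma 5, the component at $\lambda$ prevents termination until the time $m$. At each time from $m$ to $n$, some $X_{s_i}$ exceeds $c\sqrt H$, which also prevents termination. Hence

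$$E\tau\ge cn(n/m)^{-\theta_k-\alpha}\ge c\sqrt\kappa\,H^{1-\theta_k-\alpha}.$$

For $\phi=\phi_z$ and $\eta=0$ we may choose $s_0=1$. The matrix then has the order $k+1$ and the extreme eigenvalues $\lambda,\Lambda$.

*Upper bound.* Use $\phi_z$ if $\eta\le z$, and $\phi_{\eta,zH}$ otherwise. By Lemma 3, in both cases

$$-U(s)\ge d(s):=cz\big(1+(s/(zH))^{3/4}\big).$$

It follows that $d(s)^2/s\ge cz/H$ for all $s$, and $d(s)^2/s\ge czH^{-\alpha}$ for $s\le zH^\alpha$.

Since $\rho_s^+\le2\ln^+(s/t)$, (2.2) and (2.4) give $E(\rho_s^2e^{\rho_s^+/4})\le Cs$. By Taylor's formula,

$$Ee^{a\rho_s}\le1-a\,d(s)+Ca^2s\qquad(0<a\le1/4).$$

As $d(s)\le Cs$, we may take $a=c\,d(s)/s$ with a small $c$. The maximal inequality for the supermartingale $e^{aX_s(j)}$ then gives

$$\Pr\big(X_s(j)\ge-L\text{ for some }j\ge n\big)\le C\exp\big(-cn\,d(s)^2/s\big).\tag{5.2}$$

Put $m=\lceil H^{2\alpha}/z\rceil$ and $n_*=H^{1+\alpha}/z$. Consider any admissible problem. By (2.1), at every time before $\tau$ at least one of its at most $k+1$ walks $X_s$ is at least $-L$. Thus (5.2) gives

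$$\sum_{n>n_*}\Pr(\tau>n)\le C(H/z)e^{-cH^\alpha}.$$

It also shows that the walks with $s\le zH^\alpha$, including $s=z$, stay below $-L$ from the time $m$ on, except with probability $Ce^{-cH^\alpha}$.

At most $k$ walks remain. If there are none, we are done. Otherwise, repeat some if necessary, and denote their points by $s_1\le\dots\le s_k$ and their angles by $\xi_i$. For large $H$ we have $\xi_i\asymp s_i>zH^\alpha$.

By (2.2) and (4.2), replacing $\phi_z$ by $\phi$ changes their covariances by $O(\sqrt{s_is_j}/H)$. Hence (2.3) shows that their variances are of order $s_i$, and that their correlations are

$$\frac{\min(\xi_i,\xi_j)}{\sqrt{\xi_i\xi_j}}+o(1)=(\Gamma\Gamma^T)_{ij}+o(1),$$

uniformly in the spectrum. Here $\xi_0=0$, $\Gamma_{ij}=\sqrt{(\xi_j-\xi_{j-1})/\xi_i}$ for $j\le i$, and $\Gamma_{ij}=0$ for $j>i$.

Apply part 2 of Lemma 5 to $S_i=Z_{s_i}/\sqrt{\operatorname{var}\rho_{s_i}}$. Its moment condition holds because $ms_i\ge H^{3\alpha}$. For the same reason, and because $Z_s\ge X_s$, the inequality $X_{s_i}(j)\ge-L$ implies $S_i(j)\ge-\sqrt m$. Therefore

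$$\Pr(\tau>n)\le C(n/m)^{-\theta_k+\alpha}+Ce^{-cH^\alpha}\qquad(n\ge m).$$

Summing up to $n_*$ and adding the tail, we get $E\tau\le C\sqrt\kappa\,H^{1-\theta_k+3\alpha}$. Since $\alpha$ is arbitrarily small, the theorem follows. □

## 6 Conclusions

The optimal almost sure rate found in [8] cannot be strengthened to an expected bound of order $\sqrt\kappa\ln(1/\varepsilon)$ on the number of steps. Such a bound fails already for matrices of order two. On the one-dimensional Poisson problem at fixed accuracy, the method needs order $\kappa$ steps, as does steepest descent with the best constant step length.

Changing the distribution, as proposed in [8, Sect. 7], helps by a definite amount. At fixed accuracy, giving up a fraction $\eta\in[\kappa^{-1/2},1/2]$ of the rate reduces the worst expected number of steps to the order $\sqrt\kappa/\eta$, and no further. The mixtures (4.1) attain this order.

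The lower bounds depend on the steps being independent and identically distributed, since the Chebyshev roots themselves avoid them. They do not cover rounding errors or the adaptive estimation of $\lambda$ and $\Lambda$ used in the experiments of [8]. We have not determined the factor $H^{o(1)}$ in Theorem 3.

## Appendix 1: Proofs of Lemma 1 and Lemma 2

*Proof of Lemma 1* Under $\phi_z$, the angle $\psi$ of $t$ is uniform on $[0,\pi]$, and

$$t^2-s^2=(1-z^2)\sin\frac{\psi-\xi}2\,\sin\frac{\psi+\xi}2 .$$

Thus $\rho_s-\rho_{s'}$ is a sum of two increments, of length $h=|\xi-\xi'|$, of the periodic function $F(\psi)=\ln|\sin(\psi/2)|$.

Let $h\le1$. For $2h\le|\psi|\le\pi$ we have $|F(\psi+h)-F(\psi)|\le Ch/|\psi|$. For $|\psi|<2h$, the same difference is at most $C+\big|\ln|1+h/\psi|\big|$. Integration gives the first bound in (2.2). For $h>1$ it follows from $F\in L^4$.

Next, $|\rho_z|\le\ln(1+Cz^2/\psi^2)$, so $E|\rho_z|^p\le Cz$. Together with the first bound and $s\asymp z+\xi$, this gives the second.

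For the covariance we use the expansion [8, (8.61), (8.62)]

$$\rho_s=-\zeta+\sum_{j\ge1}\frac2j\big(e^{-j\zeta}-\cos j\xi\big)\cos j\psi .$$

In the orthonormal system $\sqrt2\cos j\psi$, the centered variable has the coefficient vector $v_\xi-v_*$, where

$$(v_\xi)_j=\frac{\sqrt2\,(1-\cos j\xi)}j,\qquad(v_*)_j=\frac{\sqrt2\,(1-e^{-j\zeta})}j .$$

The identity $\langle v_\xi,v_{\xi'}\rangle=\pi\min(\xi,\xi')$ is proved in [8, Appendix 5]. Also, $\|v_*\|^2\le2\sum_j\min(\zeta^2,j^{-2})\le Cz$. The Cauchy–Schwarz inequality gives (2.3). □

*Proof of Lemma 2* For $y\ge0$, define a probability measure on $[z^2,1]$ and a number $\zeta_y$ by

$$\mathrm d\omega_y(x)=\frac{\sqrt{(z^2+y^2)(1+y^2)}}{\pi(x+y^2)\sqrt{(1-x)(x-z^2)}}\,\mathrm dx,\qquad\zeta_y=2\operatorname{artanh}z_y,\quad z_y=\sqrt{\frac{z^2+y^2}{1+y^2}} .$$

We have

$$\int\ln\Big|1-\frac x{t^2}\Big|\,\mathrm d\omega_y(x)=\ln\Big(1+\frac{y^2}{t^2}\Big)-\zeta_y\qquad(z\le t\le1).\tag{A.1}$$

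For $y=0$ this is [8, Lemma 2], with the constant given by [8, (3.12), (3.15)]. The general case is the same identity for the interval $[z^2+y^2,1+y^2]$.

Put $g(x)=-U(\sqrt x)-(1-\eta)\zeta\ge0$. Integrating (A.1) against $\phi$ with $y=0$ gives $\int g\,\mathrm d\omega_0=\eta\zeta$. The order of integration may be exchanged because the logarithm is bounded from above.

Moreover, $\mathrm d\omega_y/\mathrm d\omega_0\le z_y/z\le\zeta_y/\zeta$, so that $0\le\int g\,\mathrm d\omega_y\le\eta\zeta_y$. Integrating (A.1) for general $y$ now yields

$$(1-\eta)(\zeta_y-\zeta)\le\int\ln\Big(1+\frac{y^2}{t^2}\Big)\,\mathrm d\phi(t)\le\zeta_y .\tag{A.2}$$

For $z\le y\le1/2$, the right inequality gives $\phi\{t\le y\}\le\zeta_y/\ln2\le Cy$. For other $y$ this bound is trivial. This proves (2.4). An analogous bound on the frequency of long steps in a deterministic schedule appears in [11].

For $4z\le y\le1$, the left side of (A.2) is at least $z_y-z\ge0.45\,y$. By (2.4) and dyadic summation, the ranges $t\le y/K$ and $t>Ky$ together contribute at most $Cy(\ln K)/K$ to the integral, for $K\ge2$. Fix $K$ so that this is at most $0.2\,y$. The remaining range then shows that $\phi\{t\le Ky\}\ln(1+K^2)\ge y/4$. With $C_0=16K$, we obtain

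$$\phi\{t\le\sigma/4\}\ge c\sigma\qquad(C_0z\le\sigma\le1).$$

Let $s\in[\sigma/2,\sigma]$. For $t\le\sigma/4$ we have $\rho_s(t)\ge\ln3$, whereas $U(s)\le0$. This gives the variance bound in (2.6) whenever $U(s)$ is finite.

Furthermore, $|\rho_s(t)|\le2\ln(\sigma/t)$ for $t\le\sigma/4$, and $|\rho_s(t)|\le2\sigma^2/t^2$ for $t\ge4\sigma$. Dyadic summation with (2.4) gives, for $p\in\{2,4\}$ and $R\ge4$,

$$\int_{t\notin(\sigma/R,\,\sigma R]}|\rho_s|^p\,\mathrm d\phi\le C\sigma\big(R^{-1}\ln^pR+R^{1-2p}\big)\le C\sigma R^{-1/2}.\tag{A.3}$$

This includes (2.7).

Finally, choose $s$ uniformly at random in $[\sigma/2,\sigma]$. In the variable $s=\sqrt x$, the density of $\omega_0$ is at least $2z/(\pi s^2)$. Hence the average of $g(s^2)$ is at most $C\eta\sigma$. For each $t\in(\sigma/4,4\sigma]$, the average of $\rho_s(t)^2+\rho_s(t)^4$ is at most $C$. By (2.4), the average of

$$\int_{(\sigma/4,\,4\sigma]}(\rho_s^2+\rho_s^4)\,\mathrm d\phi$$

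is therefore at most $C\sigma$. By Markov's inequality, some $s$ satisfies both bounds with three times larger constants. Together with (A.3), this proves (2.5) and (2.6).

For $\phi_z$ no selection is needed, since $U=-\zeta$ and (2.2) holds for every $s$. □

## Appendix 2: Proof of Lemma 5

Write $\theta=\theta_k$. Fix a large integer $T$, and put $m_j=mT^j$. For $m_j\le n$ define

$$W_j(u)=\frac{S(m_j+\lfloor m_ju\rfloor)-S(m_j)}{\sqrt{m_j}},\qquad0\le u\le T-1 .$$

These paths are independent.

We use the functional central limit theorem for triangular arrays [6, Theorem 7.1.4] in the following form. Along any sequence of walks and indices satisfying the assumptions with $\delta\to0$ and $\Sigma\to\Sigma_*$, the paths $W_j$ converge in distribution to a Brownian motion with the covariance $\Sigma_*$. Indeed, the fourth moment assumption gives Lyapunov's condition, and the rescaled drift is at most $\delta T$. A subsequence argument makes the estimates below uniform once $\delta$ is small in terms of $T$.

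*Part 1.* Consider the event

$$\inf_{u\le T-1}\max_iW_i(u)>-\tfrac12,\qquad\min_iW_i(T-1)>\sqrt T ,\tag{A.4}$$

where $W_i$ are the coordinates of a path $W$. For a standard Brownian motion, the first condition has probability at least $cT^{-\theta}$ by (5.1). The second has probability at least $c$. Here $c$ depends only on $k$.

Both conditions are increasing in the increments. By Harris' inequality, their intersection has probability at least $cT^{-\theta}$, which is at least $2T^{-\theta-\alpha}$ for large $T$. The event is open. Thus, for small $\delta$, each path $W_j$ satisfies it with probability at least $T^{-\theta-\alpha}$.

By the central limit theorem, all coordinates of $S(m)$ exceed $\sqrt m$ with probability at least $c$. For small $\delta$, this remains true, with $c/2$, after intersection with $\mathcal E$.

Suppose that all coordinates of $S(m_j)$ exceed $\sqrt{m_j}$ and that the path $W_j$ satisfies (A.4). Then $\max_iS_i>\frac12\sqrt{m_j}$ throughout $[m_j,m_{j+1}]$, and all coordinates of $S(m_{j+1})$ exceed $\sqrt{m_{j+1}}$. Multiplying over the $\lfloor\log_T(n/m)\rfloor+1$ blocks with $m_j\le n$ proves part 1.

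*Part 2.* Put $V(x)=1+\|x\|^2$. Let $W$ be any of the paths $W_j$, and let $\mathcal A_x$ be the event that $\max_i(x_i+W_i(u))\ge-1$ for all $u\le T-1$. We claim that, for large $T$ and then small $\delta$,

$$E\Big[V\Big(\frac{x+W(T-1)}{\sqrt T}\Big)\mathbf 1_{\mathcal A_x}\Big]\le T^{-\theta+\alpha}V(x)\qquad\text{for all }x\in\mathbb R^k.\tag{A.5}$$

If $\|x\|^2\ge T$, the left side is at most $1+k+\|x\|^2/T\le(k+2)V(x)/T$. This suffices because $\theta\le1/2$.

Let $\|x\|^2\le T$, and first suppose that $W=\Gamma B$. The rows of $\Gamma$ are nonnegative and have sums at least one. Thus $\mathcal A_x$ fails whenever all coordinates of $B(u)$ are below $-(1+\|x\|)$. On $\mathcal A_x$, the path $2(1+\|x\|)(1,\dots,1)+B(u)$ therefore stays in $K_k$. By scaling and (5.1),

$$\Pr(\mathcal A_x)\le C\big(V(x)/T\big)^\theta .$$

All moments of $(x+\Gamma B(T-1))/\sqrt T$ are bounded independently of $x$, $\Gamma$ and $T$. By Hölder's inequality, the left side of (A.5) is at most

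$$C_\alpha\big(V(x)/T\big)^{\theta-\alpha/2}\le\tfrac12T^{-\theta+\alpha}V(x)$$

for large $T$.

Now fix this $T$. The admissible pairs $(x,\Gamma)$ form a compact set. The condition defining $\mathcal A_x$ is closed in $(x,W)$, and the variables under the expectation are uniformly integrable by the fourth moment assumption. If (A.5) failed for arbitrarily small $\delta$, a convergent subsequence would contradict the Brownian estimate. This proves (A.5).

Put $x_j=S(m_j)/\sqrt{m_j}$, so that $x_{j+1}=(x_j+W_j(T-1))/\sqrt T$. The event in part 2 implies $\mathcal A_{x_j}$ in each of the $J=\lfloor\log_T(n/m)\rfloor$ complete blocks. Iterating (A.5) and using $V\ge1$, we bound its probability by

$$T^{-J(\theta-\alpha)}EV(x_0)=(k+1)T^{-J(\theta-\alpha)}\le C(n/m)^{-\theta+\alpha}.\qquad\square$$

## References

1. N. Agarwal, S. Goel and C. Zhang: Acceleration via fractal learning rate schedules. Proceedings of the 38th International Conference on Machine Learning, 2021
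2. J. M. Altschuler and P. A. Parrilo: Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790
3. R. Bañuelos and R. G. Smits: Brownian motion in cones. Probability Theory and Related Fields 108 (1997), 299–319
4. R. D. DeBlassie: Exit times from cones in $\mathbb R^n$ of Brownian motion. Probability Theory and Related Fields 74 (1987), 1–29
5. D. Denisov and V. Wachtel: Random walks in cones. Annals of Probability 43 (2015), 992–1044
6. S. N. Ethier and T. G. Kurtz: Markov Processes: Characterization and Convergence. Wiley, 1986
7. Y. Jeong and Y. Hong: Silver rate is sharp for gradient descent. arXiv:2611.30100
8. Z. Kalousek: Steepest descent method with random step lengths. Foundations of Computational Mathematics 17 (2017), 359–422
9. J. Ma and Y. Chen: A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418
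10. L. Pronzato and A. A. Zhigljavsky: Gradient algorithms for quadratic optimization with fast convergence rates. Computational Optimization and Applications 50 (2011), 597–617
11. C.-E. Tsai, I. Fatkhullin, L. Zhang and N. He: Lower bounds for anytime acceleration of gradient descent. arXiv:2607.02053
12. D. Young: On Richardson's method for solving linear systems with positive definite matrices. Journal of Mathematics and Physics 32 (1953), 243–255
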